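# Exact Latin Hypercube Samples With Many Dependent Variables

Claude

*Autonomous unpublished manuscript*

A Latin hypercube sample is *exact* if each of its $N$ points has the prescribed joint distribution of the $K$ input variables. This article studies exact samples for dependent inputs whose copula density is bounded away from zero and infinity. They are shown to exist once $N$ exceeds a constant that does not depend on $K$, in each of three situations: the total interaction of each input with the others is small; the inputs form a sequence whose interactions, of any fixed strength, decay as a power of the lag greater than 2; or the inputs lie on a lattice, with rapidly decaying interactions that satisfy a Dobrushin condition. For every square integrable function, the variance is at most $1+O(N^{-1}\log N)$ times the simple random sampling variance of the residual from the best additive step function, uniformly in $K$. If the conditional densities are only assumed to be uniformly bounded above and below, a sample size polynomial in $K$ suffices, and a threshold of order at least $K$ is unavoidable.

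KEY WORDS: Copula; Dependent inputs; High-dimensional integration; Martingale; Variance reduction.

## 1. INTRODUCTION

Consider a computer model driven by a random vector $\mathbf X=(X_1,\dots,X_K)$ with known distribution $F$. The components might be daily inflows to a reservoir over thirty years. They are then dependent, and they far outnumber the $N$ runs that we can afford. We estimate the mean of an output $h(\mathbf X)$ by

$$\bar h=N^{-1}\sum_{i=1}^N h(\mathbf X_i).$$

For independent components, Latin hypercube sampling (McKay, Beckman, and Conover 1979) has three properties, however large $K$ is. Every point has distribution $F$. Every marginal is stratified. The additive part of $h$ is filtered out, while the variance of the remainder grows by at most a factor $N/(N-1)$ (Stein 1987; Owen 1997).

The established methods for dependent components give up at least one of these properties. The rank procedures of Iman and Conover (1982) and Stein (1987, sec. 5) stratify the marginals but distort the joint distribution. Stein cautioned that his procedure might be biased and might do worse than simple random sampling. Packham and Schmidt (2010) and Aistleitner, Hofer, and Tichy (2012) obtained its limiting behavior for fixed $K$ under regularity conditions. Mondal and Mandal (2019) preserved $F$ by working with conditional distributions, which need not leave the marginals stratified.

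General balancing methods also preserve $F$. Ercan (2026, theorem 1.6) bounded the variance by 5.569 times the residual variance, plus a term proportional to the squared diameter of the features being balanced. For stratum indicators that squared diameter is $2K$, and the stratification is approximate.

This article shows that all three properties can be kept, with $K$ arbitrarily large compared with $N$, when the copula density has a bounded logarithm and the dependence is weak or of short range. Section 2 gives the definitions. Section 3 states the results, including examples in which $N$ must grow with $K$. Section 4 describes the sampling procedure, and Section 5 applies the results to two input models. Proofs are in the appendixes.

## 2. EXACT LATIN HYPERCUBE SAMPLES

Transform the inputs so that each is uniform on $[0,1]$. **Throughout, $F$ has a density $c$ with $\log c$ bounded.** The bound may depend on $K$ and does not enter the results.

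Divide each axis into $N$ equal *strata*, and let $1_{lt}$ be the indicator that $x_l$ is in stratum $t$. A *cell* is a product of strata, and a *cell function* is constant on cells. The linear span $\mathcal A_N$ of the $1_{lt}$ is the space of additive step functions.

Random points $\mathbf X_1,\dots,\mathbf X_N$ form an *exact Latin hypercube sample* if each has distribution $F$ and, with probability 1, each stratum of each variable contains exactly one of them. Such a sample gives unbiased estimates and integrates every member of $\mathcal A_N$ without error.

For $K=2$, exact samples exist by Birkhoff's theorem that a doubly stochastic matrix is a mixture of permutation matrices. That theorem fails for arrays with three or more indices. Results on hypergraph matchings (Kahn 1996) give approximate substitutes when $K$ is fixed and $N\to\infty$.

To measure dependence, let $\delta_l f$ be the largest change in $f$ that can be caused by changing $x_l$ alone. Let $\delta_{lm}f$ be the largest absolute mixed second difference in $x_l$ and $x_m$. The *interaction* of two inputs is

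$$J_{lm}=\delta_{lm}\log c\quad(l\ne m),\qquad J_{ll}=0 .$$

Writing $u$ for the $l$th coordinate and $\mathbf z$ for the others, also put

$$\kappa=\max_l\ \sup_{u,u',\mathbf z,\mathbf z'}\ \log\frac{c(u,\mathbf z)\,c(u',\mathbf z')}{c(u,\mathbf z')\,c(u',\mathbf z)} .$$

Then $J_{lm}\le\kappa\le\max_l\sum_mJ_{lm}$. If the density of each input given the others lies between $1/Q$ and $Q$, then $\kappa\le4\log Q$.

## 3. EXISTENCE AND VARIANCE

The main result holds under either of two conditions.

**(a)** $\max_l\sum_mJ_{lm}\le\eta$, where $\eta>0$ is a small absolute constant fixed in Appendix B.

**(b)** The inputs are indexed by distinct points of $\mathbb Z^D$, and $J_{lm}\le B|l-m|^{-\alpha}$ for some $B$ and some $\alpha>2D$. If $D\ge2$, assume also that $\max_l\sum_mJ_{lm}\le\beta<4$.

Condition (a) allows any pattern of interactions. For $D=1$, condition (b) allows any strength.

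*Theorem 1.* Suppose (a) or (b) holds. There is a constant $C$, absolute under (a) and depending only on $B,\alpha,D,\beta$ under (b), with the following property. For every $K$ and every $N\ge C$, there is an exact Latin hypercube sample such that, for all $h$ with $Eh(\mathbf X)^2<\infty$,

$$\operatorname{var}(\bar h)\le\frac1N\Big(1+\frac{C\log N}{N}\Big)\min_{g\in\mathcal A_N}\operatorname{var}\{h(\mathbf X)-g(\mathbf X)\}.\tag{1}$$

One sampling scheme serves for all $h$, and no smoothness is required. Taking $g=0$ shows that the scheme is never worse than simple random sampling with $N-O(\log N)$ points. For independent inputs, the corresponding number is $N-1$.

The restriction to step functions can be removed, again uniformly in $K$.

*Corollary 1.* In Theorem 1, let $g=\sum_kg_k(x_k)$ with each $g_k$ square integrable, and let $g_{kN}$ be the step function of stratum means of $g_k$. After $C$ is enlarged, the minimum in (1) is at most

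$$\Big[\{\operatorname{var}(h-g)\}^{1/2}+C\Big\{\sum_k\int_0^1(g_k-g_{kN})^2\Big\}^{1/2}\Big]^2 .$$

Thus, for fixed $F$ and $h$, $\limsup N\operatorname{var}(\bar h)$ is at most the residual variance from the best additive approximation. This is the quantity that Stein (1987) obtained for independent inputs.

Without (a) or (b), a polynomial sample size is enough.

*Theorem 2.* For every $c$ with bounded logarithm, the conclusion of Theorem 1 holds with $C=(2Ke^{\kappa})^{a_0}$, where $a_0$ is an absolute constant.

Some growth with $K$ is then necessary, even for existence.

*Theorem 3.* There is an absolute constant $a_1>0$ such that, for every $K$, there are copula densities with bounded logarithms and the following properties.

1. For the first, $\max_l\sum_mJ_{lm}\le8$, and no exact sample exists for any odd $N$ with $3\le N\le a_1K^{1/2}$.
2. For the second, $\kappa\le4$, and no exact sample exists for any odd $N$ with $3\le N\le a_1K$.

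Hence the smallness requirement in (a) cannot be replaced by boundedness. For fixed $\kappa\ge4$, the worst-case threshold beyond which exact samples always exist lies between a multiple of $K$ and a power of $K$.

## 4. THE SAMPLING PROCEDURE

In high dimensions, a slight distortion of every coordinate can produce a distribution that is nearly singular with respect to $F$. We therefore keep the sample exact at every stage of its construction.

We assign strata to the entries of an $N\times K$ table. Row $i$ carries a distribution $\nu_i$, initially $F$. At each step a random outcome $y$ is drawn, and $\nu_i$ is replaced by $\nu_i^y$. Writing $\nu(f)=\int f\,d\nu$, we require

$$\sum_i\nu_i^y(1_{lt})=1\quad\text{for all }l,t,y,\tag{2}$$

$$E_y\,\nu_i^y=\nu_i\quad\text{for all }i.\tag{3}$$

The columns are filled in order, each from row $N$ to row 1. In *state* $(k,r)$, the columns before $k$ are full, and rows $1,\dots,r$ and $r$ strata remain *open* in column $k$. All rows and strata are open in the later columns. Fix a large integer $r_0$. A step has three parts.

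1. If $r>r_0$, row $r$ is *active*, and we draw its stratum $y$ according to $\nu_r$. If $r=r_0$, all open rows are active. Their stratum probabilities form a doubly stochastic matrix by (2), so Birkhoff's theorem gives a random assignment $y$ with these probabilities. This *closing step* completes the column. Rows that are not active are *passive*.

2. Condition each active row on its new stratum. Condition each passive row that is open in column $k$ on avoiding stratum $y$. Leave the remaining rows unchanged. Call the resulting distributions $\lambda_i^y$.

3. For active rows, set $\nu_i^y=\lambda_i^y$. For passive rows, set
$$d\nu_i^y\ \propto\ \exp(\varphi^y+\varepsilon_i)\,d\lambda_i^y .\tag{4}$$
Here $\varphi^y\in\mathcal A_N$ is the same for all rows, and the cell function $\varepsilon_i$ is the same for all outcomes. They are chosen so that (2) and (3) hold.

When the table is full, each $\nu_i$ is concentrated on one cell, and we draw the points $\mathbf X_i\sim\nu_i$ independently. By (3), $\nu_i$ is at every stage the conditional distribution of $\mathbf X_i$ given the past. In particular, $\mathbf X_i\sim F$.

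The difficulty is that part 3 must be possible after *every* history, however unlikely. The adjustments $\varphi^y$ can accumulate, but they are shared by the rows, and (2) then keeps all open stratum probabilities comparable. The adjustments $\varepsilon_i$ differ between rows, but they are of second order, so their total stays small.

The variance bound has a similarly simple source. Regress $h$ on additive step functions, pooling over the rows. The residual is uncorrelated with a common additive adjustment, so to first order only the active row contributes variance. That contribution is paid for by a decrease in the residual sum of squares.

Several ingredients have precedents. Martingales of inclusion probabilities that obey linear constraints underlie the cube method of Deville and Tillé (2004). Martingales of tilted distributions are the localization schemes of Chen and Eldan (2022). The variance accounting resembles that for recursive residuals (Brown, Durbin, and Evans 1975).

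## 5. APPLICATION TO TWO INPUT MODELS

Suppose that the inputs form a Markov chain of order $m$, not necessarily stationary. On the uniform scale, let the density of each input given its predecessors lie between $1/Q$ and $Q$. Then $J_{kl}\le4m\log Q$ for $|k-l|\le m$, and $J_{kl}=0$ otherwise. Condition (b) holds with $D=1$. The required sample size and the constant in (1) depend on $m$ and $Q$, but not on the length of the series.

Inputs are also often specified by their rank correlations. The maximum entropy model for such a specification has the form

$$c(\mathbf x)=\exp\Big\{\sum_{k<l}\theta_{kl}x_kx_l+\sum_ka_k(x_k)\Big\},$$

with bounded functions $a_k$ that make the marginals uniform. Here $J_{kl}=|\theta_{kl}|$. Theorem 1 applies, for example, to nearest neighbor interactions on a square grid of any size when $|\theta_{kl}|\le\theta_0<1$. It also applies to any sequence with $|\theta_{kl}|\le B|k-l|^{-3}$.

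## 6. CONCLUSIONS

For copula densities with bounded logarithms that satisfy (a) or (b), Latin hypercube sampling keeps its unbiasedness, stratification, and removal of additive effects at a sample size independent of the number of variables. Theorem 3 shows that some restriction on the dependence is needed.

The results have limits. Copulas with unbounded densities, including the Gaussian, are not covered. Inequality (1) is an upper bound, and no central limit theorem is proved. The constants have not been optimized. The procedure requires conditional probabilities and a fixed point at each step, so an efficient implementation remains to be found.

## APPENDIX A: COVARIANCE INEQUALITIES

Theorems 1 and 2 are proved together, and the setting of Theorem 2 is called case (c). The symbols $\lesssim$ and $O(\cdot)$ hide constants that are absolute in case (a), depend only on $B,\alpha,D,\beta$ in case (b), and are at most a fixed power of $2Ke^\kappa$ in case (c). "Large" means larger than a constant of the same kind. In case (a), the constants of this appendix are uniform in $\eta\le1/140$.

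Define a symmetric matrix $w$ in the three cases by

$$w=\sum_{n\ge0}\frac{(J/\eta)^n}{(n+1)^2},\qquad w_{lm}=(1+|l-m|)^{-\alpha},\qquad w_{lm}=1 .$$

With matrix inequalities read entrywise, we have

$$w_{ll}\ge1,\qquad\sum_mw_{lm}\lesssim1,\qquad w^2\lesssim w,\qquad J\lesssim w .$$

In case (a), $w^2\le14w$ and $J\le4\eta w$.

Put $\tilde J=J+\eta w$ and $b=e^{2\kappa+2\eta}$. In case (b) with $D\ge2$, choose $\eta$ so that the row sums of $\tilde J$ are at most $(\beta+4)/2$. In case (b) with $D=1$ and in case (c), take $\eta=1$.

Call a distribution *admissible* if it is carried by a product set on which it has density proportional to $ce^U$ with respect to some product probability measure, where

$$\delta_lU\le\eta,\qquad\delta_{lm}U\le\eta w_{lm}.\tag{A.1}$$

Suprema are taken over that product set. Admissibility is preserved by fixing coordinates and by conditioning on product sets.

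Under an admissible distribution, the conditional law of $x_l$ given the other coordinates has a density $\varrho_l\in[1/b,b]$ with respect to its marginal law. Changing $x_m$, for $m\ne l$, alters $\log\varrho_l$ by at most $\tilde J_{lm}$.

The first lemma is a form of a result of Jaffard (1990). The second adapts the comparison method of Dobrushin (1970) and Dobrushin and Shlosman (1985). Proofs are included because uniform constants are essential here.

*Lemma 1.* In case (b), let $T$ be a block matrix with $\|T_{lm}\|\lesssim w_{lm}$ and $\|(T^n)_{lm}\|\le\rho^n$, where $1-\rho\gtrsim1$. Then $\sum_{n\ge0}\|(T^n)_{lm}\|\lesssim w_{lm}$.

*Proof.* Let $u_n=\max_{l,m}\|(T^n)_{lm}\|/w_{lm}$. Then $u_{n+n'}\le C_1u_nu_{n'}$ with $C_1\lesssim1$.

For each $j$, one of $w_{lj},w_{jm}$ is at most $2^\alpha w_{lm}$. In the product $(T^n)_{lj}(T^n)_{jm}$, bound that factor by $2^\alpha u_nw_{lm}$, and bound the other by the geometric mean of its two available bounds. Since $\sum_jw_{lj}^{1/2}\lesssim1$, this gives $u_{2n}\lesssim\rho^{n/2}u_n^{3/2}$.

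Hence $z_j=2^{-j}\log u_{2^j}$ satisfies $z_{j+1}\le\frac34z_j+\frac14\log\rho+O(2^{-j})$. It follows that $C_1u_n\le\frac12$ for some $n\lesssim1$. Submultiplicativity now gives $\sum u_n\lesssim1$. ∎

*Lemma 2.* For admissible $\nu$ and bounded $f$,

$$|\nu(f\mid x_l=u)-\nu(f\mid x_l=u')|\lesssim\sum_mw_{lm}\delta_mf .$$

*Proof.* Case (c) is immediate. Otherwise, take a list of $n_0$ blocks $\Lambda$ of coordinates, none containing $l$, such that every $m\ne l$ lies in exactly $L$ blocks.

For $m\notin\Lambda$, consider two conditional laws on $\Lambda$ whose conditions differ only at $m$. Let $\Gamma^\Lambda_{mj}$ be numbers such that every such pair has a coupling that disagrees at each $j\in\Lambda$ with probability at most $\Gamma^\Lambda_{mj}$. Set the other entries of $\Gamma^\Lambda$ to zero. Laws whose log density ratio has oscillation $s$ are within $\min(s/4,1-e^{-s})$ in total variation, so one valid choice is

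$$\Gamma^\Lambda_{mj}=\tfrac14\sum_{j'\in\Lambda}\tilde J_{mj'}.\tag{A.2}$$

Let $\Gamma=\sum_\Lambda\Gamma^\Lambda$, and let $T$ be $\Gamma/L$ with index $l$ deleted. We first arrange that

$$\Gamma\lesssim w,\qquad\sum_{n\ge0}T^n\lesssim w.\tag{A.3}$$

In case (a), and in case (b) with $D\ge2$, use single coordinates and (A.2). Then (A.3) follows from $w^2\le14w$ or from Lemma 1, respectively.

For $D=1$, use the intersections of all integer intervals of length $L$ with the index set, omitting $l$. Use (A.2) for $m=l$. For $m\ne l$, use it on intervals at distance at least $n$ from $m$. These contribute at most

$$L\sum_{|j-m|\ge n}|j-m|\,\tilde J_{mj}\lesssim Ln^{2-\alpha}$$

to row sum $m$ of $\Gamma$. Fix $n$ so that this contribution is at most $L/4$.

At most $2n$ intervals remain, each lying on one side of $m$. Split such an interval into segments of length $n'$, starting from the end nearest $m$. Couple the segments successively, using maximal couplings of their conditional laws.

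Let $s_a\lesssim a^{2-\alpha}$ bound the sum of $\tilde J$ between two half-lines at distance $a$. A segment disagrees with conditional probability at most $1-e^{-s_1}$, and at most $s_{n'}$ if the preceding segment agreed. So segment $a$ disagrees with probability at most $(1-e^{-s_1})^a+e^{s_1}s_{n'}$. The remaining intervals therefore contribute at most $2ne^{s_1}(n'+Ls_{n'})$. Choose $n'$ and then $L$ to make this at most $L/4$. Now $\Gamma\lesssim w$ and $T$ has row sums at most $\frac12$, so Lemma 1 gives (A.3).

Let $P$ be the average, over the blocks, of conditional expectation given the coordinates outside the block. Put $d^t_m=\delta_m(P^tf)$. The couplings give

$$n_0(d_m^{t+1}-d_m^t)\le-L\,d_m^t\,1_{\{m\ne l\}}+(\Gamma d^t)_m .$$

Summing over $t$ for $m\ne l$ and using (A.3), we obtain $n_0^{-1}\sum_td_m^t\lesssim(wd^0)_m$. In particular, $d_m^t\to0$, so $P^tf\to\nu(f\mid x_l)$. Summing the inequality for $m=l$ then gives $d_l^t\lesssim(wd^0)_l$, as required. ∎

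Call $\chi$ *$k$-local with envelope* $\xi(x_k)$ if $|\chi|\le\xi$ and changing any $x_m$, $m\ne k$, alters $\chi$ by at most $w_{km}\xi$.

*Lemma 3.* Let $\nu$ be admissible, let $\chi$ be $k$-local with envelope $\xi$, and let $f$ be bounded. Then

$$|\operatorname{cov}(\chi,f)|\lesssim\nu(\xi)\sum_mw_{km}\delta_mf.\tag{A.4}$$

For $l\ne k$ and any event $A$ determined by $x_l$,

$$|\operatorname{cov}(\chi,1_A)|\lesssim w_{kl}\,\nu(\xi)\,\nu(A).\tag{A.5}$$

In case (a), (A.5) holds with an extra factor $\eta$ if $\chi$ depends only on $x_k$. Finally, for step functions $v_l(x_l)$,

$$\operatorname{var}\Big(\sum_lv_l\Big)\gtrsim\sum_l\operatorname{var}(v_l).\tag{A.6}$$

*Proof.* Reveal $x_k$ and then the other coordinates. By Lemma 2, the martingale difference of $f$ at coordinate $j$ is $O(\sum_mw_{jm}\delta_mf)$. The first difference of $\chi$ has mean absolute value at most $2\nu(\xi)$, and its difference at $j\ne k$ is $O(w_{kj}\xi)$. Summing the expected products proves (A.4).

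Let $q$ be the conditional probability of $A$ given all coordinates except $x_l$. Then $q\le b\nu(A)$ and $\delta_mq\le b\tilde J_{lm}\nu(A)$. The covariance in (A.5) is $\operatorname{cov}(\chi,q)$ plus the expected conditional covariance. Apply (A.4) to the first term. The second is at most $w_{kl}\nu(q\xi)$ in absolute value, and it vanishes if $\chi$ depends only on $x_k$. In case (a), $\tilde J\le5\eta w$ supplies the extra factor.

For (A.6), put $\psi_l=\{v_l-\nu(v_l)\}/\varrho_l$. This has mean zero given the coordinates other than $x_l$, and

$$\operatorname{cov}\Big(\sum_mv_m,\psi_l\Big)=\operatorname{var}(v_l).$$

For $m\ne l$, replacing $x_l$ by a fixed value changes $\psi_m$ by $O(w_{lm}|\psi_m|)$ and makes it orthogonal to $\psi_l$. Hence $\operatorname{var}(\sum\psi_l)\lesssim\sum\operatorname{var}(v_l)$. The Cauchy–Schwarz inequality finishes the proof. ∎

By linearity and approximation, (A.5) gives $\operatorname{var}_F\{\sum_ku_k(X_k)\}\lesssim\sum_k\int u_k^2$. Taking $u_k=g_k-g_{kN}$ proves Corollary 1.

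## APPENDIX B: PROOF OF EXISTENCE

We choose $r_0$ large and then $N$ large. Constants for closing steps may depend polynomially on $r_0$. Constants for the other steps do not depend on it.

In state $(k,r)$, put $n_k=r$ and $n_l=N$ for $l>k$. Put $N_i=r$ for $i\le r$ and $N_i=N$ for $i>r$. The *allowed set* of a row is the product of its assigned strata and, in its open entries, the unions of the open strata.

Along with (2), we maintain the following property:

$$\nu_i\text{ has density proportional to }c\,e^{\theta+U_i}\text{ on its allowed set.}\tag{B.1}$$

Here $\theta\in\mathcal A_N$ is common to all rows, and each $U_i$ is a cell function satisfying (A.1). No bound on $\theta$ is assumed. Initially $\theta=U_i=0$. All the $\nu_i$ and $\lambda_i^y$ are then admissible.

Consider the doubly stochastic matrix $q_{it}=\nu_i(1_{lt})$ of open rows and strata in column $l$. By (B.1), $q_{it}/q_{it'}$ is within a factor $e^{\kappa+\eta}$ of a number that does not depend on $i$. Thus $q_{it}q_{i't'}$ is within a factor $b$ of $q_{it'}q_{i't}$. Summing over $i'$ and $t'$ gives

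$$1/b\le n_l\,\nu_i(1_{lt})\le b.\tag{B.2}$$

The open stratum probabilities of $\lambda_i^y$ are therefore also of exact order $1/n_l$. In case (a), they equal $\{1+O(\eta+1/r_0)\}/n_l$.

For strata still open after $y$, the imbalance caused by conditioning is

$$d^y_l(t):=\sum_i\lambda_i^y(1_{lt})-1=O(w_{kl}/n_l).\tag{B.3}$$

Indeed, for $l>k$, (A.5) shows that an active row contributes $O(w_{kl}/N)$ and a passive open row contributes $O\{w_{kl}/(rN)\}$. For $l=k$, (B.2) gives contributions $O(1/r)$ and $O(1/r^2)$.

Let $\mathcal Z$ be the space of arrays $v=(v_l(t))$, indexed by open strata, with each $v_l$ summing to zero. Identify $v$ with $\sum v_l(t)1_{lt}$, and let $|v_l|$ be the Euclidean norm. Define

$$(Hv)_l(t)=\sum_i\operatorname{cov}_{\nu_i}(1_{lt},v).$$

Define $H^y$ in the same way from the passive $\lambda_i^y$, using the strata open after $y$. Column $k$ is omitted from $H^y$ at a closing step.

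*Lemma 4.* The operators $H$ and $H^y$ are invertible on their spaces $\mathcal Z$. If $d\in\mathcal Z$ and $|d_l|\le w_{kl}n_l^{-1/2}$ for all $l$, then the solution of $Hv=d$, or of $H^yv=d$, satisfies

$$|v_l|\lesssim w_{kl}n_l^{-1/2},\qquad\max_t|v_l(t)-d_l(t)|\lesssim w_{kl}/n_l .$$

*Proof.* Write $H$ for either operator. At most $\min(n_l,n_m)$ rows are open in both columns $l$ and $m$. By (A.5), (B.2), and (B.3), the entries of block $(l,m)$ of $H-I$ are

$$O\{w_{lm}/\max(n_l,n_m)\}.\tag{B.4}$$

Thus $\|H_{lm}\|\lesssim w_{lm}$ and $\|H\|\lesssim1$. By (A.6) and the lower bound on stratum probabilities, the smallest eigenvalue of $H$ on $\mathcal Z$ is $\gtrsim1$.

We claim that $\|(H^{-1})_{lm}\|\lesssim w_{lm}$. In case (c), this follows from the eigenvalue bound. In case (b), apply Lemma 1 to $I-H/\|H\|$.

In case (a), the off-diagonal blocks have norm $O(\eta w_{lm})$ by Lemma 3. A diagonal block is $\sum_i\{\operatorname{diag}(q_i)-q_iq_i'\}$, where the probability vectors $q_i$ are nearly uniform. On vectors with sum zero, it equals $I+O(\eta+1/r_0+r_0/N)$. We now fix the absolute constant $\eta$ so small that $\|(H-I)_{lm}\|\le w_{lm}/28$ for large $r_0$ and $N/r_0$. The Neumann series proves the claim.

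The claim also holds for the principal submatrix on the columns $l>k$. When column $k$ is present, the full inverse gives $|v_k|\lesssim r^{-1/2}$. By (B.4), $|H_{lk}v_k|\lesssim w_{kl}N^{-1/2}$ for $l>k$. Inverting the submatrix now gives the first assertion. The second follows from $v-d=-(H-I)v$ and (B.4). ∎

For a cell function on the allowed set of a row, let $\|f\|_k$ be the least $a$ such that

$$|f|\le a,\qquad\delta_lf\le aw_{kl},\qquad\delta_{lm}f\le aw_{kl}w_{km}.$$

The product rule gives $\|fg\|_k\le4\|f\|_k\|g\|_k$. Exponentials and logarithms can therefore be expanded in this norm.

*Lemma 5.* At each step, $\varphi^y$ and $\varepsilon_i$ can be chosen so that (2) and (3) hold and

$$\max_t|\varphi_l^y(t)|\lesssim w_{kl}/n_l,\qquad\|\varepsilon_i\|_k\lesssim N_i^{-2}.$$

*Proof.* First let $r>r_0$. For a large constant $M$, consider the compact convex set of all $(\varphi^y)_y$ and $(\varepsilon_i)_{i\ne r}$ such that $\varphi^y$ is in the domain of $H^y$ and

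$$\max_t|\varphi^y_l(t)|\le Mw_{kl}/n_l,\qquad\|\varepsilon_i\|_k\le M^3N_i^{-2}.\tag{B.5}$$

We take $r_0\ge M^3$, and the constants below do not depend on $M$. On row $i$, $\|\varphi^y\|_k\lesssim M/N_i$. Define $\nu_i^y$ by (4).

Let $G^y_l(t)=\sum_i\nu_i^y(1_{lt})-1$ on the open strata. For a passive row, $d\nu_i^y/d\lambda_i^y$ equals a constant plus $\varphi^y$ plus a remainder of norm $O(M^3N_i^{-2})$. Since $\sum_iN_i^{-2}\le2/r$, (A.5) and (B.2) give

$$G_l^y(t)=d_l^y(t)+(H^y\varphi^y)_l(t)+O\{M^3w_{kl}/(rn_l)\}.$$

Set $\hat\varphi^y=\varphi^y-(H^y)^{-1}G^y$. By (B.3) and Lemma 4, $\max_t|\hat\varphi_l^y(t)|\lesssim w_{kl}/n_l$.

Next, for a normalizing constant $z_i^y=O(M/N_i)$,

$$\frac{d\nu_i^y}{d\nu_i}=(1-1_{ky})\exp(\varphi^y+\varepsilon_i+z_i^y).\tag{B.6}$$

The indicator $1_{ky}$ vanishes on rows $i>r$. Put

$$\Xi_i=E_y\{(1-1_{ky})e^{\varphi^y+z_i^y}\},\qquad\gamma=E_y(\varphi^y-1_{ky})\in\mathcal A_N .$$

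When $x_k$ is in an open stratum $t$, we have

$$E_y\{1_{ky}(e^{\varphi^y+z_i^y}-1)\}=\nu_r(1_{kt})(e^{\varphi^t+z_i^t}-1).$$

As a function on the allowed set, this has norm $O(M/r^2)$. Expanding the exponential and then the logarithm gives

$$\log\Xi_i=\gamma+\text{constant}+O(M^2N_i^{-2})$$

in $\|\cdot\|_k$. Let $\hat\varepsilon_i$ be $\gamma-\log\Xi_i$, centered under $\nu_i$. Then $\|\hat\varepsilon_i\|_k\lesssim M^2N_i^{-2}$.

For large $M$, the continuous map $(\varphi,\varepsilon)\mapsto(\hat\varphi,\hat\varepsilon)$ sends the finite-dimensional set (B.5) into itself. Brouwer's theorem supplies a fixed point. At that point $G^y=0$, which proves (2) on the open strata. On assigned strata, (2) holds by construction.

At the fixed point, $\bar\nu_i=E_y\nu_i^y$ has density $e^{\varepsilon_i}\Xi_i\propto e^\gamma$ with respect to $\nu_i$ for every passive row. For the active row, $\bar\nu_r=\nu_r$. Because $\gamma\in\mathcal A_N$, (2) implies

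$$\sum_{i\ne r}(\bar\nu_i-\nu_i)(\gamma)=0.$$

Each summand is the symmetrized Kullback–Leibler divergence between $\bar\nu_i$ and $\nu_i$. All of them must vanish, which proves (3).

At a closing step, every passive row has $N_i=N$. Repeat the argument without $1_{ky}$ and $\varphi_k^y$, and with $N$ in place of $r$. The constant $M$ now depends on $r_0$ through (B.3), and we take $N\ge M^3$. ∎

It remains to preserve (B.1). Add $\varphi^y$ to $\theta$. For a passive row, add $\varepsilon_i$ to $U_i$. For an active row, subtract $\sum_{l>k}\varphi_l^y$ from $U_i$.

Each row is active once per column, and $\sum_{r>r_0}r^{-2}\le1/r_0$. Along every history, therefore,

$$\delta_lU_i\le\Big(\frac{C_2}{r_0}+\frac{C_3}N\Big)\sum_kw_{kl},\qquad
\delta_{lm}U_i\le\Big(\frac{C_2}{r_0}+\frac{C_3}N\Big)\sum_kw_{kl}w_{km},$$

where $C_2$ does not depend on $r_0$. The two sums are $O(1)$ and $O(w_{lm})$. Choosing $r_0$ and then $N$ large gives (A.1). The procedure thus always runs to completion. ∎

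## APPENDIX C: PROOF OF THE VARIANCE BOUND

The value of $r_0$ is now absorbed into the constants. In state $(k,r)$, write $\operatorname{cov}_i$ for covariance under $\nu_i$, and define the seminorm

$$\sigma_i(f)=\sup\operatorname{cov}_i(f,\chi).$$

The supremum is over $k$-local cell functions $\chi$ whose envelopes are step functions with $\nu_i(\xi^2)\le1$.

*Lemma 6.* Fix $i$ and $r$, and let $s_k$ be the value of $\sigma_i(h)$ in state $(k,r)$. Then $\sum_kEs_k^2\lesssim\operatorname{var}h$.

*Proof.* In state $(k,r)$, choose a $k$-local cell function $\chi_k$, with envelope $\xi_k$, such that

$$\nu_i(\chi_k)=0,\qquad\operatorname{cov}_i(h,\chi_k)=s_k^2,\qquad\nu_i(\xi_k^2)\lesssim s_k^2.$$

Evaluate all these functions at the final point $\mathbf X_i$.

For $k<k'$, condition on the history up to state $(k',r)$. The stratum of $X_{ik}$ is then known, so $\delta_m\chi_k\le w_{km}\xi_k(X_{ik})$. By (A.4), $|E\chi_k\chi_{k'}|\lesssim w_{kk'}E\xi_k\xi_{k'}$. Hence

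$$E\Big(\sum_k\chi_k\Big)^2\lesssim\sum_kEs_k^2=E\Big\{(h-Eh)\sum_k\chi_k\Big\}.$$

The Cauchy–Schwarz inequality proves the lemma. ∎

In each state, let $g\in\mathcal A_N$ minimize $\sum_i\operatorname{var}_{\nu_i}(h-g)$. Let $V$ be the minimum, and put $f=h-g$. The normal equations are

$$\sum_i\operatorname{cov}_i(f,v)=0\qquad(v\in\mathcal A_N).\tag{C.1}$$

Put $\bar\sigma=\sum_j\sigma_j(h)/N_j$, and note that $\sum_j1/N_j\le2$. We first show that

$$\sigma_i(f)\lesssim\sigma_i(h)+\bar\sigma.\tag{C.2}$$

Take $\chi$ as in the definition of $\sigma_i$, and let $d_l(t)=\operatorname{cov}_i(1_{lt},\chi)$. By (B.2), $|d_k|\lesssim r^{-1/2}$. By (A.5), $d_l(t)=O(w_{kl}/N)$ for $l>k$. Lemma 4 shows that, on row $j$, the function $v=H^{-1}d$ is $k$-local with envelope $|v_k(x_k)|+O(1/N)$. This envelope has $L^2(\nu_j)$ norm $O(1/N_j)$. Therefore

$$\operatorname{cov}_i(g,\chi)=\sum_j\operatorname{cov}_j(g,v)=\sum_j\operatorname{cov}_j(h,v)\lesssim\bar\sigma,$$

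which proves (C.2).

Let $\Delta_i=(\nu_i^y-\nu_i)(f)$. By (2), the increment of the martingale $E(N\bar h\mid\text{past})$ is $\Delta=\sum_i\Delta_i$. Using the present $g$ as a candidate in the next state, and using (3), we obtain

$$E_yV^y\le V-\sum_iE_y\Delta_i^2,\tag{C.3}$$

where $V^y$ is the next value of $V$.

Suppose $r>r_0$. For $i\ne r$, expansion of (B.6) gives

$$d\nu_i^y/d\nu_i=\text{constant}+\varphi^y-1_{ky}+e_i^y,$$

where $e_i^y$ is $k$-local with envelope $O(N_i^{-2}+r^{-1}1_{ky})$. By (C.1),

$$\Delta-\Delta_r=-\operatorname{cov}_r(f,\varphi^y-1_{ky})+\sum_{i\ne r}\operatorname{cov}_i(f,e_i^y).$$

Multiply by any $a(y)$ with $E_ya^2=1$ and average over $y$. Regard $a$ also as a step function of $x_k$, equal to zero on assigned strata. By (B.2), $\nu_i(a^2)\lesssim1$. The functions $E_y\{a(y)(\varphi^y-1_{ky})\}$ and $E_y\{a(y)e_i^y\}$ have envelopes $O\{(1+|a|)/r\}$ and $O\{(1+|a|)/N_i^2\}$. Taking the supremum over $a$ and using (C.2), we find

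$$\{E_y(\Delta-\Delta_r)^2\}^{1/2}\lesssim\frac{\sigma_r(f)}r+\sum_i\frac{\sigma_i(f)}{N_i^2}\lesssim\frac{\sigma_r(h)+\bar\sigma}{r}.$$

Also, $(E_y\Delta_r^2)^{1/2}\le\sigma_r(f)$, because step functions of $x_k$ are $k$-local. Together with (C.3), these bounds give

$$E_y\Delta^2\le V-E_yV^y+\frac{C_4}r\Big\{\sigma_r(h)^2+\sum_j\frac{\sigma_j(h)^2}{N_j}\Big\}\tag{C.4}$$

with $C_4\lesssim1$.

At a closing step, write $\Delta=\sum_i(\nu_i^y-\nu_i)(h)$. An active term has root mean square at most $\sigma_i(h)$, and a passive term is $O\{\sigma_i(h)/N\}$. Since $r_0\lesssim1$ and $V\ge E_yV^y$, (C.4) holds here too.

When the table is full, the points are drawn independently and additive step functions are constant on each row. The conditional variance of $N\bar h$ is therefore the final value of $V$. The initial value is at most $N\operatorname{var}h$.

Take expectations in (C.4) and sum over all steps. The terms in $V$ telescope, and for each $r$, Lemma 6 bounds the sum over $k$. Hence

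$$\operatorname{var}(N\bar h)\le\{N+O(\log N)\}\operatorname{var}h .$$

Subtracting any fixed $g\in\mathcal A_N$ from $h$ leaves the left side unchanged. This proves (1) and completes the proofs of Theorems 1 and 2. ∎

## APPENDIX D: PROOF OF THEOREM 3

Let $S(\mathbf x)=\sum_k\operatorname{sgn}(x_k-\frac12)$, with $\operatorname{sgn}0=1$. Any density that is an even function of $S$ has uniform marginals. Suppose that $E\big||S|-\mu\big|\le\tau$ under such a density, and let $N\ge3$ be odd.

Let $Z$ be the same sum as $S$, omitting coordinates in the middle stratum. Given the signs, coordinates are omitted independently with probability $1/N$. Thus $Z$ has conditional mean $(1-1/N)S$ and conditional variance at most $K/N$.

In a Latin hypercube, $\sum_iZ(\mathbf X_i)=0$. A sum of an odd number of signs has absolute value at least 1, so

$$(1-1/N)\mu\le\sum_i\big|Z(\mathbf X_i)-(1-1/N)\mu\operatorname{sgn}S(\mathbf X_i)\big|.$$

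If the sample is exact, taking expectations gives

$$2\mu/3\le N\tau+(NK)^{1/2}.\tag{D.1}$$

For the first example, take the Curie–Weiss density $c\propto\exp(S^2/K)$, for which $J_{lm}=8/K$ when $l\ne m$. This is a mixture in which the signs are independent with mean $\tanh Y$, and $Y$ has density proportional to

$$\exp\{-K(y^2/4-\log\cosh y)\}.$$

The function in parentheses has exactly two minimizers $\pm y_0\ne0$, both nondegenerate, and it grows quadratically. Hence $E(|Y|-y_0)^2=O(1/K)$. We may take $\mu=K\tanh y_0$ and $\tau=O(K^{1/2})$. Then (D.1) forces $N$ to be at least a constant times $K^{1/2}$.

For the second example, take $c\propto\exp\big(-\big||S|-K/2\big|\big)$, for which $\kappa\le4$. The ratio $P(S=s+2)/P(S=s)$ is at least $e^2/3$ for attainable $s$ with $0\le s\le K/2-2$, and at most $e^{-2}$ for $s\ge K/2$. We may take $\mu=K/2$ and $\tau=O(1)$. Then (D.1) forces $N$ to be at least a constant times $K$. ∎

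## REFERENCES

Aistleitner, C., Hofer, M., and Tichy, R. (2012), "A Central Limit Theorem for Latin Hypercube Sampling With Dependence and Application to Exotic Basket Option Pricing," *International Journal of Theoretical and Applied Finance*, 15; arXiv:1311.4698.

Brown, R. L., Durbin, J., and Evans, J. M. (1975), "Techniques for Testing the Constancy of Regression Relationships Over Time," *Journal of the Royal Statistical Society*, Ser. B, 37, 149–192.

Chen, Y., and Eldan, R. (2022), "Localization Schemes: A Framework for Proving Mixing Bounds for Markov Chains," in *Proceedings of the 63rd IEEE Symposium on Foundations of Computer Science*.

Deville, J.-C., and Tillé, Y. (2004), "Efficient Balanced Sampling: The Cube Method," *Biometrika*, 91, 893–912.

Dobrushin, R. L. (1970), "Prescribing a System of Random Variables by Conditional Distributions," *Theory of Probability and Its Applications*, 15, 458–486.

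Dobrushin, R. L., and Shlosman, S. B. (1985), "Constructive Criterion for the Uniqueness of Gibbs Field," in *Statistical Physics and Dynamical Systems*, Boston: Birkhäuser, pp. 347–370.

Ercan, E. (2026), "Vector Balancing in Convex Order," arXiv:2609.38228.

Iman, R. L., and Conover, W. J. (1982), "A Distribution-Free Approach to Inducing Rank Correlation Among Input Variables," *Communications in Statistics, Part B—Simulation and Computation*, 11, 311–334.

Jaffard, S. (1990), "Propriétés des Matrices 'Bien Localisées' Près de Leur Diagonale et Quelques Applications," *Annales de l'Institut Henri Poincaré, Analyse Non Linéaire*, 7, 461–476.

Kahn, J. (1996), "A Linear Programming Perspective on the Frankl–Rödl–Pippenger Theorem," *Random Structures and Algorithms*, 8, 149–157.

McKay, M. D., Beckman, R. J., and Conover, W. J. (1979), "A Comparison of Three Methods for Selecting Values of Input Variables in the Analysis of Output From a Computer Code," *Technometrics*, 21, 239–245.

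Mondal, A., and Mandal, A. (2019), "Stratified Random Sampling for Dependent Inputs," arXiv:1904.00555.

Owen, A. B. (1997), "Monte Carlo Variance of Scrambled Net Quadrature," *SIAM Journal on Numerical Analysis*, 34, 1884–1910.

Packham, N., and Schmidt, W. M. (2010), "Latin Hypercube Sampling With Dependence and Applications in Finance," *Journal of Computational Finance*, 13(3), 81–111.

Stein, M. (1987), "Large Sample Properties of Simulations Using Latin Hypercube Sampling," *Technometrics*, 29, 143–151.
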